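# On the Long-Horizon Theory of Recurrent Neural Networks in Temporal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing risk bounds for temporal point processes (TPPs) built on recurrent neural networks (RNNs) need many independent event sequences. Chen, Fang and Yu (2024) asked what happens when the number $n$ of sequences is fixed and the horizon $T$ grows. We show that the answer is governed by one number $\kappa$, the sum of the positive log singular values allowed in the recurrent matrices. For networks of width $D$, the minimax excess risk per event is $\tilde O(D^2/(nT))$ if $\kappa=0$. If $0<\kappa\le 1$, it stays of order $\kappa\min\{1,D^2/n\}$ as $T\to\infty$, so no estimator is uniformly consistent. When $n$ is small compared with $D^2$, the limiting risk is exactly $\kappa$, up to an explicit term that vanishes as the output clipping is relaxed. The same constant measures overfitting: for every ergodic TPP with finite mean gap and finite entropy rate, the best network in a large fixed class beats the true log-likelihood by $\kappa$ per event. When $\kappa=0$, maximum likelihood generalizes from a single mixing sequence.

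## 1 Introduction

An earthquake catalogue, a spike train or an order book is usually one long event sequence. Recurrent networks are a standard model for the intensity of event data (Du et al., 2016). Chen, Fang and Yu (2024), cited below as CFY, proved excess risk bounds for these RNN-TPPs from $n$ independent sequences on a fixed interval $[0,T]$. They left open the "large $T$" setting, in which $n$ is fixed.

Earlier work points in both directions.

- Long-horizon bounds hold for feedforward intensities with mixing covariates (Gyotoku et al., 2025). The effective sample size is $nT$ in several sequence models that do not even mix (Tu et al., 2024; Shekhtman et al., 2025).
- Upper bounds for RNNs deteriorate once the recurrent norm exceeds one (Chen, Li and Zhao, 2020). Likelihood theory for recursive filters commonly assumes invertibility (Straumann and Mikosch, 2006; Blasques et al., 2018). These are sufficient conditions only.
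- Sample complexity linear in the sequence length is known for RNN classifiers with unbounded weights and one label per sequence (Koiran and Sontag, 1998; Fathollah Pour and Ashtiani, 2023).
- The closest result in spirit is by McGoff and Nobel (2020). For autonomous deterministic signals in additive noise, they show that zero topological entropy gives consistency, and that positive entropy can defeat least squares. Their dichotomy is qualitative.

We locate the threshold for RNN-TPPs and compute the cost of crossing it. There are three difficulties.

(a) *Size of the class.* The sensitivity to each of about $D^2$ weights can grow exponentially along a sequence, so covering the parameter space overestimates the complexity.

(b) *Learning at test time.* An intensity sees the past of the test sequence. A lower bound must therefore show that the sequence keeps producing surprises.

(c) *The boundary case.* At recurrent norm one, the state update is not a strict contraction.

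We handle them as follows. For (a), we encode the hidden trajectory, as in data-rate theorems of control theory (Nair and Evans, 2004; Tatikonda and Mitter, 2004). For (b), we let a self-correcting process (Isham and Westcott, 1979) hold one neuron near an unstable point, where it keeps revealing new digits of its initial value. This resembles the feedback code of Schalkwijk and Kailath (1966). For (c), we use the curvature of $\tanh$, in the spirit of Mayer (2017).

Our contributions are the following.

(i) We determine the limiting minimax risk as a function of $\kappa$, $D$ and $n$. In particular, long sequences make the class learnable exactly when the recurrent spectral norms are at most one.

(ii) We prove that the maximized log-likelihood ratio grows at rate $\kappa$ per event, whatever ergodic process generated the data.

(iii) We give a non-asymptotic bound for maximum likelihood on the stable side, including its boundary, for every $n\ge1$.

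Section 2 gives the setting and Section 3 the theorems. Section 4 contains the complexity bounds, Section 5 the constructions, and Section 6 a discussion. Proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Framework Specification

We observe independent sequences $S_1,\dots,S_n$. Each is the restriction to $[0,T]$ of a non-explosive point process on $[0,\infty)$ with predictable intensity $\lambda^*$. A generic sequence $S$ has event times $t_1<t_2<\cdots$, gaps $\tau_j=t_j-t_{j-1}$ with $t_0=0$, and $N$ events in $(0,T]$. The count of $S_i$ is $N_i$. Define

$$\mathrm{loss}(\lambda,S)=-\sum_{j\le N}\log\lambda(t_j)+\int_0^T\lambda(t)\,dt,\qquad 
\mathrm{ER}(\lambda)=\mathbb E_{S}\big[\mathrm{loss}(\lambda,S)-\mathrm{loss}(\lambda^*,S)\big],$$

where the expectation is over an independent test sequence. The empirical risk minimizer (ERM) $\hat\lambda$ over a class $\mathcal F$ is a measurable minimizer of $\sum_i\mathrm{loss}(\lambda,S_i)$. The minimax excess risk per event is

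$$R_{n,T}(\mathcal F)=\inf_{\tilde\lambda}\sup_{\lambda^*\in\mathcal F}\frac{\mathbb E\,\mathrm{ER}(\tilde\lambda)}{\mathbb E N}.$$

The infimum is over all estimators that return a predictable intensity. They need not return a network.

### 2.2 RNN Structure

We use the architecture of CFY, with $L$ layers of width $D$. For $t\in(t_j,t_{j+1}]$, let $h^{(0)}(t)=(t,t-t_j)^\top$ and

$$h^{(\ell)}(t)=\tanh\big(W_x^{(\ell)}h^{(\ell-1)}(t)+W_h^{(\ell)}h_j^{(\ell)}+b^{(\ell)}\big),\qquad 1\le\ell\le L,$$

$$\lambda_\theta(t)=f\big(W_x^{(L+1)}h^{(L)}(t)+b^{(L+1)}\big).$$

Here $h_0^{(\ell)}=0$ and $h_{j+1}^{(\ell)}=h^{(\ell)}(t_{j+1})$. The output function is $f(x)=\min\{\max\{x,l\},u\}$ with $0<l<1<u$. The norm $\|\theta\|$ is the largest spectral norm among the weight matrices and biases.

Define the *expansion* of a network by

$$\kappa(\theta)=\sum_{\ell=1}^L\sum_{i=1}^D\log_+\sigma_i\big(W_h^{(\ell)}\big),$$

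where the $\sigma_i$ are singular values. We study the classes

$$\mathcal F_\kappa=\{\lambda_\theta:\|\theta\|\le B,\ \kappa(\theta)\le\kappa\},\qquad
\mathcal G_\beta=\{\lambda_\theta:\|\theta\|\le B,\ \max_\ell\|W_h^{(\ell)}\|_2\le\beta\}.$$

Thus $\mathcal F_0=\mathcal G_1$, and $\mathcal F_{\log\beta}\subset\mathcal G_\beta$ for $\beta\ge1$. The class of CFY is $\mathcal G_B$.

### 2.3 Notations

Throughout, $D\ge2$, $B\ge1$ and $T\ge2$. We write $\log_+x=\max\{\log x,0\}$ and $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. The number of parameters is $d_\theta\le4LD^2$. The positive constants $c,C$ depend only on $L,l,u$ and may change between lines. Limits in $T$ are taken with $n$ and the class fixed.

## 3 Main Results

**Theorem 1.** *Let $L\ge1$ and $n\ge1$. For each $\kappa>0$ there is $B_0=B_0(\kappa,L,l,u)$ such that the following hold.*

*(i) (Stable case) For every $T$,*

$$R_{n,T}(\mathcal F_0)\le C\,\frac{D^2\log(nTBD)}{nT}.$$

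*(ii) (Expansive case) If $0<\kappa\le1$, $D\ge8$ and $B\ge B_0$, then*

$$c\,\kappa\min\Big\{1,\frac{D^2}{n}\Big\}\le\liminf_{T\to\infty}R_{n,T}(\mathcal F_\kappa)\le\limsup_{T\to\infty}R_{n,T}(\mathcal F_\kappa)\le C\,\kappa\min\Big\{1,\frac{D^2}{n}\Big\}.$$

*(iii) (Exact constant) If $\kappa>0$, $D\ge3\sqrt{n+1}+8$ and $B\ge B_0$, then*

$$\kappa-24e^{2\kappa}(l+u^{-2})\le\liminf_{T\to\infty}R_{n,T}(\mathcal F_\kappa)\le\limsup_{T\to\infty}R_{n,T}(\mathcal F_\kappa)\le\kappa.$$

Hence, for $D\ge8$, any fixed $n$, and $B$ large enough in terms of $\beta,L,l,u$,

$$R_{n,T}(\mathcal G_\beta)\to0\quad\Longleftrightarrow\quad\beta\le1.$$

For the class of CFY, the large-$T$ question therefore has a negative answer. This holds even with one layer of eight neurons and a correctly specified model.

**Remark 1.** The upper bound $\kappa$ is attained by a predictor that ignores the training data. So under (iii), with wide clipping, the training data barely reduce the worst-case risk per event. Part (ii) shows that they become useful when the number of *sequences* reaches the order of the number of parameters.

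Theorem 1 is a worst-case statement. The next result holds for each process satisfying the following assumption.

(A1) The law of $(\tau_j)_{j\ge1}$ is absolutely continuous with respect to its law under some stationary ergodic measure $\mathbb Q$ on $(\tau_j)_{j\in\mathbb Z}$. Write $X_j=(\tau_j,\tau_{j-1},\dots)$. Under $\mathbb Q$, the gap $\tau_1$ has finite mean and has a conditional density $p(\cdot\mid X_0)$ with $\mathbb E_{\mathbb Q}|\log p(\tau_1\mid X_0)|<\infty$.

This covers homogeneous Poisson processes. It also covers any stationary ergodic TPP, viewed from an event, whose intensity is bounded below and has a finite second moment. Stationary linear Hawkes processes with bounded kernels are examples. No smoothness or mixing is assumed.

Define the likelihood gain per event,

$$\Gamma_T=\frac{\sum_i\{\mathrm{loss}(\lambda^*,S_i)-\mathrm{loss}(\hat\lambda,S_i)\}}{\sum_iN_i}.$$

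**Theorem 2.** *Assume (A1), fix $n\ge1$ and $\kappa\ge0$, and let $\hat\lambda$ be any ERM over $\mathcal F_\kappa$.*

*(i) $\Gamma_T\le\kappa+o_P(1)$.*

*(ii) For $L\ge4$ and $\varepsilon>0$ there is $M$ such that, whenever $\min\{D,B,u,1/l\}\ge M$,*

$$\mathbb P\Big(\liminf_{T\to\infty}\Gamma_T\ge\kappa-\varepsilon\Big)\ge1-\varepsilon.$$

*(iii) If $\lambda^*$ is bounded below by a positive constant, then*

$$\frac1{\sum_iN_i}\sum_i\int_0^T\frac{(\hat\lambda-\lambda^*)^2}{\lambda^*}(t;S_i)\,dt\ \ge\ 2\Gamma_T-\kappa-o_P(1).$$

In a regular, correctly specified parametric model, the maximized log-likelihood ratio is $O_P(1)$. Here it grows linearly in a fixed compact model, with a slope that depends on neither the process nor the parameter count. By (ii) and (iii), for $\kappa>0$ every ERM over a large enough class is inconsistent along the observed paths, even for homogeneous Poisson data.

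Finally, we consider the ERM on the stable side. Let $\varphi(r)$ be the supremum over $t$ of the absolute regularity coefficient between the events in $(0,t]$ and those in $(t+r,\infty)$. Put

$$\omega_1(m)=CB^L\sqrt D\,m^{-1/(2\cdot3^{L-1})},\qquad \omega_\beta(m)=2\sqrt D\,(1+Bm)^L\beta^m\quad(0<\beta<1).$$

**Theorem 3.** *Suppose $l\le\lambda^*\le u$, and let $\hat\lambda$ be any ERM over $\mathcal G_\beta$ with $0<\beta\le1$.*

*(i) For all $n\ge1$ and $1\le r\le T$,*

$$\frac{\mathbb E\,\mathrm{ER}(\hat\lambda)}T\le\inf_{\lambda\in\mathcal G_\beta}\frac{\mathrm{ER}(\lambda)}T+C\left\{\sqrt{\frac{rD^2\log(nTBD)}{nT}}+\sqrt{\varphi(r)}+e^{-lr/8}+\omega_\beta(\lceil lr/2\rceil)\right\}.$$

*(ii) If (A1) holds, $\varphi(r)\to0$, $L\ge4$ and $\beta=1$, then for each $n\ge1$,*

$$\lim_{D,B\to\infty}\ \limsup_{T\to\infty}\ \frac{\mathbb E\,\mathrm{ER}(\hat\lambda)}T=0.$$

For $\beta<1$ and exponential mixing, take $r$ to be a large multiple of $\log(nTBD)$. Provided $r\le T$, the term in braces is then $\tilde O(\sqrt{D^2/(nT)})$. This is the stochastic error of CFY with $nT$ in place of $n$.

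## 4 Stochastic Error

### 4.1 Complexity of the RNN-TPP Class

The first lemma is the parameter covering of CFY, with the dependence on $T$ made explicit.

**Lemma 1.** *Let $\mathcal F\subset\mathcal G_\beta$ with $\beta\ge1$, and let $N_0=\lceil2uT+\log(nT)\rceil$. There is a finite $\mathcal F'\subset\mathcal F$ with*

$$\log|\mathcal F'|\le CD^2\{(T+\log n)\log\beta+\log(nTBD)\}$$

*such that each $\lambda\in\mathcal F$ is within $1/(nT)$ of some $\lambda'\in\mathcal F'$, uniformly over $t\le T$ and over sequences with $N\le N_0$. If $\lambda^*\le u$, then $\mathbb P(N>N_0)\le1/(nT)$.*

Along a single sequence, the class is much smaller than this covering suggests.

**Lemma 2.** *Fix $\mathcal F_\kappa$ and $\varepsilon>0$. There is $K_0$, independent of $T$, with the following property. For each $T$ there is a probability measure $\Pi$ on predictable intensities with values in $[l,u]$ such that, for all $\lambda\in\mathcal F_\kappa$ and all $S$,*

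$$\Pi\Big\{\lambda':\sup_{t\le T}|\lambda'(t;S)-\lambda(t;S)|\le\varepsilon\Big\}\ge(K_0T)^{-d_\theta}e^{-(\kappa+\varepsilon)N}.$$

### 4.2 Forgetting of the Hidden State

**Lemma 3.** *Take a network in $\mathcal G_\beta$ with $0<\beta\le1$. Start it from two states in $[-1,1]^{LD}$ and feed both copies the same inputs. After $m\ge1$ or more inputs, the outputs differ by at most $\omega_\beta(m)$.*

## 5 Cost of Expansive Hidden States

### 5.1 Self-correcting Case

We construct the family behind the lower bounds in Theorem 1. Let $k=\lfloor(D-5)/3\rfloor$. The unknown parameter is $\alpha\in[0,1]^{k\times k}$. The known constants are $w>1$, $\eta>0$, $\zeta\in[0,1)$ and a small $\gamma>0$.

The first layer has the following $3k+5$ neurons, where $1\le a,b\le k$ and $s\in\{0,1\}$:

$$\begin{aligned}
e_j&=\tanh1,\\
e'_j&=\tanh\big(\gamma(\tanh1-e_{j-1})\big),\\
\phi_{0,j}&=\tanh\big(\gamma\tau_j+\gamma(\tanh1-e_{j-1})\big),\\
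\phi_{b,j}&=\tanh(\gamma b\tau_j),\\
\psi^s_{a,j}&=\tanh\Big(\gamma a\tau_j+\gamma\sum_{b=1}^k\alpha_{ab}\phi_{b,j-1}+s\gamma e'_{j-1}\Big),\\
g_j&=\tanh\big(wg_{j-1}+\gamma(\phi_{0,j-1}-\phi_{1,j-1}-\zeta e'_{j-1})\big),\\
y_j&=\tanh\Big(wy_{j-1}+\eta(\tau_j-1)+\gamma\sum_{a=1}^k(\psi^1_{a,j-1}-\psi^0_{a,j-1})\Big).
\end{aligned}$$

All of them start at zero. Their values at $t\in(t_{j-1},t_j]$ are obtained by replacing $\tau_j$ with $t-t_{j-1}$.

The neuron $e'_j$ is nonzero only for $j=1$. Consequently $g$ receives an input only at $j=2$. Likewise, the last sum in $y_j$ vanishes except at $j=3$, where it contributes the *kick*

$$z=z(\alpha;\tau_1,\tau_2)=\gamma\sum_a(\psi^1_{a,2}-\psi^0_{a,2}).$$

Call a sequence *active* if $g_2>0$. In that case $g_j$ converges to the positive solution $g^*$ of $g=\tanh(wg)$. Otherwise $g_j\le0$ for all $j$.

Let $\chi$ be the $(L-1)$-fold iterate of $\tanh$. The remaining layers have zero recurrent matrices and compute

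$$\lambda_\alpha(t)=f\big(v\,\chi(y(t)+g(t)/g^*-1)\big),\qquad v=u\big/\chi\big(\tfrac12\tanh(\eta/u)\big).\tag{1}$$

We use two designs.

(D1) Take $w=e^{c_1\kappa}$ and $\eta=(w-1)/\delta$, where $\delta=\frac13\min\{1-1/u,\ 1/l-1\}$. The constant $c_1=c_1(l,u)\in(0,1/3]$ is chosen later.

(D2) Take $e^{\kappa/2}\le w<e^\kappa$ and $\eta=2w$. Delete the neuron $g$ and the term $g(t)/g^*-1$, and call every sequence active.

**Lemma 4.** *In either design the following hold.*

*(a) If $\gamma$ is small enough and $B\ge B_0(\kappa,L,l,u)$, then $\lambda_\alpha\in\mathcal F_\kappa$ for all $\alpha$ and $\zeta$.*

*(b) The law of $(\tau_1,\tau_2)$ does not depend on $\alpha$, and activity is determined by $\tau_1$. After $t_2$, the intensity depends on $\alpha$ only through $z$. Inactive sequences have intensity $l$ at all times. In (D1), the probability of activity can be set to any $q\in(0,1]$ by the choice of $\zeta$.*

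*(c) Let $\alpha$ be uniform and $m\le k^2$. For Lebesgue-almost every choice of $m$ pairs $(\tau_1,\tau_2)$, the $m$ corresponding kicks have a joint density.*

Write $y_j=\tanh(\eta A_j)$. The output (1) makes events come quickly when $y$ is positive and slowly when it is negative. This keeps $y$ away from saturation.

**Lemma 5.** *Condition on $(\tau_1,\tau_2,z)$ for an active sequence. Then*

$$\mathbb E\sum_{j\le N}A_j^2\le\sigma^2\,\mathbb EN+O(1),$$

*where $O(1)$ may depend on the network and the conditioning, but not on $T$. In (D1), $\sigma^2$ depends only on $l,u$. In (D2), $\sigma^2=4l+6u^{-2}$.*

An unsaturated neuron magnifies the kick by about $w$ at each event. The next lemma turns magnification into mutual information. It is an instance of the variational bound of Barber and Agakov (2003).

**Lemma 6.** *Let $(z,S)$ be random, where $z$ has a density $\pi$. For each $S$, let $H_S:\mathbb R\to[-1,1]$ be nondecreasing and $C^1$, with $H$ jointly measurable. Then*

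$$I(z;S)\ge\mathbb E\log_+\frac{H_S'(z)}{2\pi(z)}-\log2.$$

*Proof.* The function $\varrho_S=\pi/2+H_S'/4$ integrates to at most one. So $\varrho_S(z)/\pi(z)$ has mean at most one under the product of the marginals. The Donsker–Varadhan inequality gives $I(z;S)\ge\mathbb E\log(\varrho_S(z)/\pi(z))$. Finally, $\varrho_S/\pi\ge\frac12\max\{1,H_S'/(2\pi)\}$. ∎

### 5.2 Ergodic Case

The bounded solution of an unstable recursion is a function of its *future* inputs. This is familiar from non-invertible moving averages. We show that the information gained in this way is worth exactly $\kappa$ per event.

Under $\mathbb Q$, let $U_j$ be the conditional distribution function of $\tau_j$ given $X_{j-1}$, evaluated at $\tau_j$. For $w=e^\kappa>1$, set

$$Y_j=\sum_{i\ge1}w^{-i}U_{j+i},\qquad\text{so that}\qquad Y_{j+1}=wY_j-U_{j+1}.$$

For $\kappa=0$, set $Y_j=0$. Let $J_0=\mathbb E_{\mathbb Q}\log p(\tau_1\mid X_0)$.

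**Lemma 7.** *For each $\varepsilon>0$ there is a positive continuous function $G$ on the compact space $[0,\infty]^{\mathbb N}\times[-\infty,\infty]\times[0,\infty]$, depending on finitely many coordinates, such that*

$$\mathbb E_{\mathbb Q}\Big[\log G(X_0,Y_0,\tau_1)-\int_0^{\tau_1}G(X_0,Y_0,s)\,ds\Big]\ge J_0+\kappa-\varepsilon.\tag{2}$$

A network can realize $G$ on the training data, using one expansive neuron to carry $Y_j$.

**Lemma 8.** *Assume (A1), and fix $L\ge4$, $n\ge1$, $\kappa\ge0$ and $\varepsilon>0$. Suppose $\min\{D,B,u,1/l\}$ is large enough. Then there is a parameter $\theta$, depending on the infinite training sequences but not on $T$, such that with probability at least $1-\varepsilon$ we have $\lambda_\theta\in\mathcal F_\kappa$ and*

$$\liminf_{T\to\infty}\frac{\mathrm{loss}(\lambda^*,S_i)-\mathrm{loss}(\lambda_\theta,S_i)}{N_i}\ge\kappa-\varepsilon\qquad\text{for all } i\le n.$$

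*If $\kappa=0$, then $\theta$ is deterministic and the probability is one.*

## 6 Discussion

Recurrent spectral norm one separates two statistical regimes of RNN-TPPs. Up to and including this value, the minimax risk per event vanishes as the total number of events grows. Beyond it, the limiting risk depends on the number of sequences, and the expansion $\kappa$ measures both that risk and the overfitting of maximum likelihood.

The results have three limitations. First, like those of CFY, they concern real-valued weights and exact minimizers. The network in Lemma 8 needs a number of digits proportional to $\kappa N$, and we do not claim that gradient descent finds it. Second, Theorem 2 concerns the observed paths. The failure on fresh sequences comes from Theorem 1 and is a worst-case statement. Third, the rate in Theorem 3 is not claimed to be optimal. The optimal rate of the ERM at $\beta=1$, and the analogue of $\kappa$ for gated cells, remain to be found.

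---

# Supplementary Material

## 7 Proofs in Section 4

### 7.1 Proof of Lemma 1

Let $\|\theta-\theta'\|\le\epsilon$ and $K=2\sqrt D+2T+1$. Let $\Delta_\ell(j)$ be the distance between the two states of layer $\ell$ after $j$ inputs, counting the current input as the last one. Then $\Delta_0(j)=\Delta_\ell(0)=0$ and

$$\Delta_\ell(j)\le\beta\Delta_\ell(j-1)+B\Delta_{\ell-1}(j)+K\epsilon.$$

Induction on $\ell$ gives $\Delta_\ell(j)\le K\epsilon\beta^j(2Bj)^\ell$. Hence for $N\le N_0$ the intensities differ by at most $K\epsilon\beta^{N_0+1}(2B(N_0+1))^{L+1}$.

Choose $\epsilon$ to make this equal to $1/(nT)$. A subset of a ball of radius $B$ in a $d_\theta$-dimensional normed space contains an $\epsilon$-net of size at most $(1+2B/\epsilon)^{d_\theta}$. This gives the stated cardinality. Finally, Lemma 9(c) gives $\mathbb P(N>N_0)\le e^{(e-1)uT-N_0}\le1/(nT)$. ∎

### 7.2 Proof of Lemma 2

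**Step 1. Volume growth.** Let $d=LD$. For fixed input and parameter, one update is a smooth map of the full state $H\in\mathbb R^d$. Its first two derivatives in $H$ are bounded uniformly over states, inputs and the class. Its Jacobian is block lower triangular. The diagonal blocks are $\Lambda_\ell W_h^{(\ell)}$, where $\Lambda_\ell$ is diagonal with entries in $[0,1]$.

Rescale layer $\ell$ by $\varsigma^\ell$. This multiplies block $(\ell,\ell')$ by $\varsigma^{\ell-\ell'}$. Choose $\varsigma>0$ so small that the off-diagonal part always has norm at most $\varepsilon/d$, and use these coordinates from now on.

The function

$$V(J)=\prod_i\max\{1,\sigma_i(J)\}=\max_{0\le i\le d}\|\wedge^iJ\|$$

is submultiplicative. Weyl's inequality and $\sigma_i(\Lambda W)\le\sigma_i(W)$ give $V(J)\le e^{\kappa+\varepsilon}$ for one update. So any composition $\Psi$ of $m$ updates satisfies $V(\Psi'(H))\le e^{m(\kappa+\varepsilon)}$. Fix $m$ so large that

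$$K:=\big\lceil(12\sqrt d)^de^{m(\kappa+\varepsilon)}\big\rceil\le e^{m(\kappa+2\varepsilon)}.$$

**Step 2. Lists of successor states.** Let $\mathbb B_r$ be the ball of radius $r$ about the origin. By Taylor's theorem, for small $r$ the set $\Psi(H+\mathbb B_r)$ lies within $r/4$ of the ellipsoid $\Psi(H)+\Psi'(H)\mathbb B_r$. This holds uniformly in $H$, the inputs and the parameter. Also take $r$ so small that states at distance at most $r$ produce intensities within $\varepsilon/2$ over the next $m$ inputs.

Consider the cubic lattice of mesh $r/(2\sqrt d)$, whose covering radius is $r/4$. List, in lexicographic order, its points within distance $r$ of the ellipsoid. Their cells lie in a box with half-sides $r(\sigma_i(\Psi'(H))+2)$. So the list has at most $(12\sqrt d)^dV(\Psi'(H))\le K$ entries. Pad it to length $K$ by repetition.

**Step 3. The prior.** Inputs have norm at most $2T$. Hence the parameter set has a net of size at most $(K_0T)^{d_\theta}$ with the following property. Starting from any state of the original cube $[-1,1]^d$, and over $m$ inputs, replacing $\theta$ by its net point $\theta'$ changes states by at most $r/4$ and intensities by at most $\varepsilon/2$.

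A net point $\theta'$ and digits $k_1,k_2,\ldots\in\{1,\dots,K\}$ define an intensity as follows. Run $\theta'$ from $\tilde H_0=0$. At event $im$, form the list from $\tilde H_{i-1}$, $\theta'$ and the last $m$ inputs. Replace the state by the $k_i$-th entry, and call it $\tilde H_i$. This uses only past events, so the intensity is predictable. Let $\Pi$ choose $\theta'$ and the digits independently and uniformly.

Now fix $\theta$ and $S$, and let $H_i$ be the state of $\theta$ after $im$ events. Suppose $\|H_{i-1}-\tilde H_{i-1}\|\le r$. Then $H_i$ is within $r/2$ of the ellipsoid, so its nearest lattice point is on the list. Choosing that point continues the induction.

Thus one choice of $\theta'$ and of the first $\lfloor N/m\rfloor$ digits tracks $\lambda_\theta$ within $\varepsilon$. Its probability is at least $(K_0T)^{-d_\theta}e^{-(\kappa+2\varepsilon)N}$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

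### 7.3 Proof of Lemma 3

Let $\Delta_\ell(j)$ be the distance in layer $\ell$ after $j$ inputs, with $\Delta_0\equiv0$. It suffices to treat exactly $m$ inputs, because states remain in the cube.

For $\beta<1$, we have $\Delta_\ell(j)\le\beta\Delta_\ell(j-1)+B\Delta_{\ell-1}(j)$ and $\Delta_\ell(0)\le2\sqrt D$. Induction gives $\Delta_\ell(j)\le2\sqrt D\,\beta^j(1+Bj)^{\ell-1}$, which proves the claim.

Now let $\beta=1$. The function $F(x)=x(1+2x^2/3)^{-1/2}$ satisfies $F(0)=0$ and $F'\ge1-F^2$. Hence $\tanh x\le F(x)$ for $x\ge0$, and

$$|\tanh a-\tanh b|^2\le4\tanh^2\frac{|a-b|}2\le\frac{(a-b)^2}{1+(a-b)^2/6}.$$

Put $\bar\Delta=\Delta/\sqrt{6D}$ and $\rho(x)=x/\sqrt{1+x^2}$. Jensen's inequality over the coordinates gives

$$\bar\Delta_\ell(j)\le\rho\big(\bar\Delta_\ell(j-1)+B\bar\Delta_{\ell-1}(j)\big).$$

The map $\rho$ is increasing and 1-Lipschitz, and its $k$-th iterate is at most $k^{-1/2}$. So for $j\ge k$,

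$$\bar\Delta_\ell(j)\le k^{-1/2}+kB\max_{j-k<i\le j}\bar\Delta_{\ell-1}(i).$$

Apply this in layer $\ell$ with $k_\ell=k^{3^{L-\ell}}$. By induction, $\bar\Delta_\ell(j)\le(2B)^{\ell-1}k_\ell^{-1/2}$ for $j\ge k_1+\dots+k_\ell$. For $m\ge L$, take $k=\lfloor(m/L)^{1/3^{L-1}}\rfloor$. For $m<L$, use the trivial output bound $2B\sqrt D$. ∎

## 8 Proofs in Section 5

### 8.1 Proof of Lemma 4

(a) As $\gamma\to0$, the recurrent matrix tends to a diagonal matrix, uniformly in $\alpha$ and $\zeta$. Its nonzero entries are $w,w$ in (D1) and $w$ in (D2). The limiting expansion is strictly below $\kappa$, and $\kappa(\theta)$ is continuous. Every weight is either $O(\gamma)$ or one of $O(L)$ numbers bounded in terms of $\kappa,L,l,u$. So $B_0$ does not depend on $D$ or $n$.

(b) The output involves only $y$ and $g$. These depend on $\alpha$ only through $z$, which enters after $t_2$. In (D1), $g(t)\le0$ makes the argument of $\chi$ negative, so the intensity is $l$. This applies before $t_1$, and at all times on inactive sequences. In particular $\tau_1$ is exponential with rate $l$.

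A sequence is active exactly when

$$\tanh(\gamma\tau_1+\gamma\tanh1)-\tanh(\gamma\tau_1)>\zeta e'_1.$$

The left side decreases strictly and continuously from $e_1'$ to $0$. So every $q\in(0,1]$ can be obtained.

(c) At $\alpha=0$,

$$\frac{\partial z}{\partial\alpha_{ab}}=\gamma^2\big[\operatorname{sech}^2(\gamma a\tau_2+\gamma e_1')-\operatorname{sech}^2(\gamma a\tau_2)\big]\tanh(\gamma b\tau_1).$$

The brackets are asymptotic to nonzero multiples of $e^{-2\gamma a\tau_2}$, so they are linearly independent. The functions $\tanh(\gamma b\tau_1)$ are independent as well, because their derivatives have distinct exponential rates. Hence the $k^2$ products are linearly independent.

By Lemma 10, for almost every choice of $m$ pairs, the Jacobian of $\alpha\mapsto(z_1,\dots,z_m)$ has a nonzero $m\times m$ minor at $\alpha=0$. This minor is analytic in $\alpha$, so it is nonzero almost everywhere. A smooth map that is a submersion almost everywhere sends absolutely continuous measures to absolutely continuous measures. ∎

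### 8.2 Proof of Lemma 5

Choose $j_0\ge3$ such that $|g_j/g^*-1|\le\frac12\tanh(\eta/u)$ for $j\ge j_0$. In (D2), take $j_0=3$. Put $s_j=wy_j/\eta$. For $j\ge j_0$ and $t\in(t_j,t_{j+1}]$,

$$y(t)=\tanh(\eta A(t)),\qquad A(t)=s_j-1+(t-t_j).$$

By (1), the intensity is $l$ while $A(t)\le-1/u$, and it is $u$ while $A(t)\ge1/u$.

Given the past, each gap after the second is stochastically dominated by an exponential variable of rate $l$. Also $|A_j|$ is at most a constant plus $\tau_j$. So all moments of each $A_j$ are finite, and the terms $j\le j_0$ contribute $O(1)$. Write $\mathbb E_j$ for expectation given the first $j$ gaps.

*Design (D2).* Here $|s_j|\le1/2$, so $A(t)$ starts in $[-3/2,-1/2]$. The event $A_{j+1}<-1/u$ has conditional probability at most $3l/2$, and on it $A_{j+1}^2\le9/4$. Otherwise $|A_{j+1}|\le1/u+(A_{j+1}-1/u)_+$. The last term is stochastically dominated by an exponential variable of rate $u$. Therefore

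$$\mathbb E_jA_{j+1}^2\le4l+6u^{-2}.$$

Multiply by $\mathbf 1\{t_j\le T\}$, take expectations and sum over $j\ge j_0$.

*Design (D1).* In this part, constants depend only on $l,u$. Write $s=s_j$ and $\xi=\tau_{j+1}-1$, so that $A_{j+1}=s+\xi$.

If $s\ge2$, then $\mathbb E_j\xi=1/u-1\le-3\delta$. If $s<0$, the intensity equals $l$ for at least $|s|$ time units. Then $\mathbb E_j\xi\ge(1-e^{-l|s|})/l-1$, which is at least $2\delta$ when $s\le-C$. Taylor's theorem gives

$$|s+\xi|^3\le|s|^3+3s|s|\xi+3(|s|+|\xi|)\xi^2.$$

Hence, for all $s$,

$$\mathbb E_j|A_{j+1}|^3\le|s|^3-6\delta s^2+C(1+|s|)\le(|s|-2\delta)_+^3+C(1+|s|).$$

Moreover $|s_j|\le|y_j|/\eta+(w-1)/\eta\le|A_j|+\delta$. It follows that

$$\mathbb E_j|A_{j+1}|^3\le(|A_j|-\delta)_+^3+C(1+|A_j|)\le|A_j|^3-\delta A_j^2+C.$$

Multiply by $\mathbf 1\{t_j\le T\}$, which is at least $\mathbf 1\{t_{j+1}\le T\}$, and telescope. This gives

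$$\delta\,\mathbb E\sum_{j=j_0}^NA_j^2\le\mathbb E|A_{j_0}|^3+C\,\mathbb EN.\qquad∎$$

### 8.3 Proof of Lemma 7

We work under $\mathbb Q$. Let $Z=(X_0,Y_0)$. We first show that $\tau_1$ has a conditional density $\tilde p(\cdot\mid Z)$ with

$$\mathbb E\log\tilde p(\tau_1\mid Z)=J_0+\kappa.\tag{3}$$

This is immediate for $\kappa=0$, so let $\kappa>0$.

Each $U_j$ is uniform and independent of $X_{j-1}$. So $U_{j+1},U_{j+2},\dots$ are i.i.d., and $Y_j$ is independent of $X_j$. Since $Y_0=(U_1+Y_1)/w$, the variable $Y_0$ has a density $\pi\le w$ with bounded support. Hence $\log\pi(Y_0)$ is integrable.

Given $X_0$, the pair $(\tau_1,Y_1)$ has independent components. A change of variables shows that the conditional density of $(\tau_1,Y_0)$, at the realized point, is $p(\tau_1\mid X_0)\,w\,\pi(Y_1)$. Thus

$$\tilde p(\tau_1\mid Z)=p(\tau_1\mid X_0)\,\frac{w\,\pi(Y_1)}{\pi(Y_0)},$$

and (3) follows by stationarity.

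Let $\nu(Z,s)$ be the hazard rate of $\tilde p$. Define the finite measure $\mu(\cdot)=\mathbb E\int_0^{\tau_1}\mathbf 1\{(Z,s)\in\cdot\}\,ds$. Then $\mathbb E F(Z,\tau_1)=\int F\nu\,d\mu$ for $F\ge0$. So the left side of (2) equals

$$J(G)=\int(\nu\log G-G)\,d\mu,$$

and $J(\nu)=J_0+\kappa$ by (3).

Clip $\nu$ to $[1/M_0,M_0]$. As $M_0$ grows from $1$, the integrand increases from $-1$ to $\nu\log\nu-\nu$. By monotone convergence, some clipped version loses at most $\varepsilon/2$.

Continuous functions of finitely many coordinates are dense in $L^1(\mu)$. So the clipped version is a $\mu$-almost everywhere limit of such functions with values in $[1/M_0,M_0]$. Dominated convergence, with envelope $\nu\log M_0+M_0$, finishes the proof. ∎

### 8.4 Proof of Lemma 8

Take $G$ from Lemma 7, with values in $[1/M_0,M_0]$. Assume $l\le1/(2M_0)$ and $u\ge2M_0$. First let $\kappa>0$.

**Step 1. Store the recent gaps.** Layer 1 contains a shift register of $m+1$ neurons. On $(t_j,t_{j+1}]$, the first equals $\tanh(t-t_j)$. Each other one equals $\tanh$ of its predecessor's value at $t_j$. The register is a continuous injective function of

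$$x(t)=(t-t_j,\tau_j,\dots,\tau_{j-m+1})\in[0,\infty]^{m+1},$$

where missing gaps are read as zero. Take $m$ so large that $G$ depends on at most $m$ past gaps. Add the neurons $e,e'$ of Section 5.1 with $\gamma=1$. The recurrent matrix of this layer has norm one. Layers $2,\dots,L-1$ carry a copy of the register by applying $\tanh$ coordinatewise.

**Step 2. Approximate the innovations.** Enlarge $m$ if necessary, and approximate $U_1$ in $L^1(\mathbb Q)$ by a continuous $[0,1]$-valued function of $(\tau_1,\dots,\tau_{1-m})$. By Lemma 11(a), this function is uniformly approximated by an affine combination $\tilde u(x(t))\in[-1,2]$ of neurons in layer 2. Put

$$\tilde U_j=\tilde u(\tau_j,\dots,\tau_{j-m}),\qquad\tilde Y_j=\sum_{i\ge1}w^{-i}\tilde U_{j+i}.$$

We can make $\mathbb E_{\mathbb Q}|\tilde Y_0-Y_0|$ arbitrarily small. By dominated convergence, we can therefore arrange that (2) holds with $\tilde Y_0$ in place of $Y_0$ and $2\varepsilon$ in place of $\varepsilon$. On a training sequence we again read missing gaps as zero. This does not affect $\tilde Y_j$ for $j\ge m$.

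**Step 3. Find the bounded trajectory.** For small $\eta>0$, consider the map

$$(y_j)_{j\ge1}\mapsto\big(w^{-1}(\operatorname{artanh}y_{j+1}+\eta\tilde U_{j+1})\big)_{j\ge1}.$$

It is a contraction of the set $\{\sup_j|y_j|\le3\eta/(w-1)\}$ into itself. Its fixed point satisfies

$$y^*_{j+1}=\tanh(wy^*_j-\eta\tilde U_{j+1}),\qquad\sup_j|y^*_j/\eta-\tilde Y_j|=O(\eta^2),\tag{4}$$

uniformly over gap sequences. The second statement follows from $\operatorname{artanh}y=y+O(y^3)$.

**Step 4. Start every training sequence on that trajectory.** For $1\le a\le n$, add two neurons to layer 2 whose difference is

$$d_a(t)=\tanh\big(a\tanh(t-t_j)+e'(t)\big)-\tanh\big(a\tanh(t-t_j)\big).$$

This vanishes for $t>t_1$. In layer 3, put the neuron

$$y(t)=\tanh\Big(wy_j-\eta\,\tilde u(x(t))+\sum_{a=1}^n\alpha_ad_a(t)\Big).$$

This is the only recurrent connection above layer 1, so $\kappa(\theta)=\log w=\kappa$.

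Requiring $y_1=y_1^*$ on all $n$ sequences gives $n$ linear equations for $\alpha\in\mathbb R^n$. The analytic functions $r\mapsto\tanh(ar+e_1')-\tanh(ar)$ have distinct exponential rates at infinity. So they are linearly independent, also on $(0,1)$. The first gaps of the sequences are independent and have densities. By Lemma 10, the system is almost surely nonsingular. For its solution, (4) gives $y_j=y_j^*$ for all $j\ge1$ on every training sequence.

**Step 5. Read out the intensity.** If $L>4$, pass $y(t)$ up to layer $L-1$ through $\tanh$. For $j\ge m$, that layer is a continuous injective function of $(x(t),y_j)\in[0,\infty]^{m+1}\times[-1,1]$. Hence $G(X_j,y_j/\eta,t-t_j)$ is a continuous function of that layer on a compact set. By Lemma 11(a), layer $L$ and the output approximate it uniformly.

Fix $\varepsilon'\le1/(2M_0)$ with $\varepsilon'(2M_0+\mathbb E_{\mathbb Q}\tau_1)\le\varepsilon$. Choose first $\eta$ and then the approximation so that

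$$|\lambda_\theta(t)-G(X_j,\tilde Y_j,t-t_j)|\le\varepsilon'\qquad\text{for } j\ge m,\ t\in(t_j,t_{j+1}].$$

The widths and all weights except $\alpha$ are deterministic, and $\alpha$ is almost surely finite. So $\|\theta\|\le B$ with probability at least $1-\varepsilon$ for large $B$.

**Step 6. Compare the losses.** Replacing $\lambda_\theta$ by $G$ changes the log-likelihood of gap $j+1$ by at most $\varepsilon'(2M_0+\tau_{j+1})$. The first $m$ gaps contribute $O(1)$. The last incomplete gap contributes at most $u\tau_{N+1}=o(N)$ in absolute value. The ergodic theorem and absolute continuity give, almost surely,

$$\liminf_{T\to\infty}\frac{-\mathrm{loss}(\lambda_\theta,S_i)}{N_i}\ge J_0+\kappa-3\varepsilon.$$

Let $p_j^*$ be the true joint density of the first $j$ gaps. Under $\mathbb Q$, the ratio $p_j^*(\tau_1,\dots,\tau_j)/\prod_{i\le j}p(\tau_i\mid X_{i-1})$ has mean at most one. By the Borel–Cantelli lemma, it is eventually at most $j^2$. Thus $\limsup_jj^{-1}\log p_j^*\le J_0$ almost surely under $\mathbb Q$, and hence under the true law. Since $e^{-\mathrm{loss}(\lambda^*,S)}\le p_N^*(\tau_1,\dots,\tau_N)$, the lemma follows after replacing $\varepsilon$ by $\varepsilon/3$.

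For $\kappa=0$, omit Steps 2–4 and use $G(X_j,0,t-t_j)$. The network is then deterministic. ∎

## 9 Proofs in Section 3

### 9.1 Proof of Theorem 1

**Step 1. The upper bound $\kappa$.** Take $\Pi$ from Lemma 2. By Lemma 9(b), there is an intensity $\bar\lambda$ with $e^{-\mathrm{loss}(\bar\lambda,S)}=\int e^{-\mathrm{loss}(\lambda',S)}\,\Pi(d\lambda')$. For every $\lambda\in\mathcal F_\kappa$ and every $S$,

$$\mathrm{loss}(\bar\lambda,S)\le\mathrm{loss}(\lambda,S)+(\kappa+\varepsilon)N+\varepsilon(N/l+T)+d_\theta\log(K_0T).\tag{5}$$

Take expectations under $\lambda^*=\lambda$, use $\mathbb EN\ge lT$, and let $T\to\infty$ and then $\varepsilon\to0$. This gives $\limsup_TR_{n,T}(\mathcal F_\kappa)\le\kappa$.

**Step 2. The upper bounds involving $n$.** We use the progressive mixture of Yang and Barron (1999). Take $\mathcal F'$ from Lemma 1 with $\mathcal F=\mathcal F_\kappa$ and $\beta=e^\kappa$, and put the uniform prior on it. Average the Bayes predictive densities based on the first $0,1,\dots,n$ sequences, and let $\tilde\lambda$ be the intensity of this average. Convexity and the chain rule for relative entropy give

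$$\mathbb E\,\mathrm{ER}(\tilde\lambda)\le\min_{\lambda'\in\mathcal F'}\mathrm{ER}(\lambda')+\frac{\log|\mathcal F'|}{n+1}.$$

By Lemma 9(a), the minimum is at most $CT\{(nT)^{-1}+\mathbb P(N>N_0)\}\le C/n$. Divide by $\mathbb EN\ge lT$. For $\kappa=0$ this proves (i). For $\kappa>0$ it gives $\limsup_TR_{n,T}\le C\kappa D^2/n$. Together with Step 1, this proves all the upper bounds.

**Step 3. The training data leave the test kick uncertain.** Use the family of Section 5.1 with $\alpha$ uniform. Generate the training sequences and the test sequence on $[0,\infty)$. Let $\mathcal E$ be the event that the test sequence is active and fewer than $k^2$ training sequences are active.

Let $\mathcal A$ be generated by the entire training sequences, the kicks of the active training sequences, and the first two test gaps. Then $\mathcal E\in\mathcal A$.

By Lemma 4(b), the first two gaps of all sequences are independent of $\alpha$. Given these gaps and the kicks of the active training sequences, the rest of the training data is independent of $\alpha$. So by Lemma 4(c), almost surely on $\mathcal E$, the test kick $z$ has a conditional density $\pi$ given $\mathcal A$. This density does not depend on $T$.

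Fix an estimator $\tilde\lambda$. We may clip it to $[l,u]$, since this decreases $\mathrm{kl}(\lambda_\alpha,\tilde\lambda)$. Its Bayes risk is

$$\mathcal R=\mathbb E\int_0^T\mathrm{kl}(\lambda_\alpha,\tilde\lambda)\,dt\ \ge\ \mathbb E\,\mathbf 1_{\mathcal E}\int_{t_2\wedge T}^T\mathrm{kl}(\lambda_\alpha,\tilde\lambda)\,dt.$$

Given $\mathcal A$, the last integral has mean $\int\mathrm{KL}(P_z\|\tilde P)\,\pi(z)\,dz$. Here $P_z$ and $\tilde P$ are the laws of the continuation on $(t_2\wedge T,T]$ under $\lambda_\alpha$ and $\tilde\lambda$. Since $\tilde P$ does not depend on $z$, this mean is at least the mutual information between $z$ and the test sequence $S$ under the conditional law.

**Step 4. The test sequence reveals the kick at a linear rate.** For $N\ge3$, let $H_S(z')$ be the value of $y_N$ computed from the gaps of $S$ with kick $z'$. For $N<3$, let $H_S=0$. This function is nondecreasing with values in $[-1,1]$. For $N\ge3$,

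$$H_S'(z)=w^{N-3}\prod_{j=3}^N(1-y_j^2).$$

We have $-\log(1-y_j^2)=2\log\cosh(\eta A_j)\le\eta^2A_j^2$. So in all cases,

$$\Xi_T:=\log_+\frac{H_S'(z)}{2\pi(z)}\ge(N-3)\log w-\eta^2\sum_{j\le N}A_j^2-\log_+(2\pi(z)).$$

Put $\kappa_0=\log w-\eta^2\sigma^2$, and suppose $\kappa_0>0$. By Lemma 5, almost surely on $\mathcal E$,

$$\liminf_{T\to\infty}T^{-1}\,\mathbb E[\Xi_T-\kappa_0N\mid\mathcal A,z]\ge0.$$

These quantities are bounded below by $-\kappa_0(u+1)$, so Fatou's lemma applies. Together with Lemma 6 and Step 3, it gives

$$\mathcal R\ge\mathbb E[\mathbf 1_{\mathcal E}\Xi_T]-\log2\ge\kappa_0\,\mathbb E[\mathbf 1_{\mathcal E}N]-o(T).$$

The right side does not depend on the estimator. A supremum of ratios is at least the ratio of the prior averages, and $\mathbb EN\ge lT$. Therefore

$$\liminf_{T\to\infty}R_{n,T}(\mathcal F_\kappa)\ge\kappa_0\liminf_{T\to\infty}\frac{\mathbb E[\mathbf 1_{\mathcal E}N]}{\mathbb EN}.\tag{6}$$

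This also holds trivially when $\kappa_0\le0$.

**Step 5. Choose the design.** For (iii), use (D2). The assumption on $D$ gives $k^2\ge n+1$, so $\mathbb P(\mathcal E)=1$. Also

$$\eta^2\sigma^2=4w^2(4l+6u^{-2})\le24e^{2\kappa}(l+u^{-2}).$$

Let $w\uparrow e^\kappa$ in (6).

For (ii), use (D1). Since $\kappa\le1$, we have $\eta^2\sigma^2\le C(c_1\kappa)^2$, with $C$ depending only on $l,u$. For small $c_1$ this gives $\kappa_0\ge c_1\kappa/2$.

Set the activity probability to $q=\min\{1,k^2/(2n)\}$. The activity indicators are independent, and Markov's inequality gives $\mathbb P(\mathcal E)\ge q/2$. Moreover, $\mathbb EN\le uT$ and

$$\mathbb E[\mathbf 1_{\mathcal E}N]\ge l\,\mathbb E[\mathbf 1_{\mathcal E}(T-t_2)_+]=lT\,\mathbb P(\mathcal E)-o(T).$$

Since $k\ge D/10$ for $D\ge8$, (6) proves the lower bound in (ii). ∎

### 9.2 Proof of Theorem 2

Under (A1), $N_i/T\to1/\mathbb E_{\mathbb Q}\tau_1$ almost surely. Lemma 9(a) and Markov's inequality give $\mathrm{loss}(\lambda^*,S_i)-\mathrm{loss}(\bar\lambda,S_i)\le O_P(1)$. Combine this with (5) for $\lambda=\hat\lambda$, sum over $i$, and let $\varepsilon\to0$. This proves (i).

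Part (ii) follows from Lemma 8, because the ERM fits at least as well as $\lambda_\theta$.

For (iii), let $\lambda^*\ge b_*>0$. For each $\lambda'$ with values in $[l,u]$, the function $\lambda'^2/\lambda^*$ is a bounded predictable intensity. Hence

$$\mathbb E\int\exp\{\mathrm{loss}(\lambda^*,S_i)-\mathrm{loss}(\lambda'^2/\lambda^*,S_i)\}\,\Pi(d\lambda')\le1.$$

If $\lambda'$ is within $\varepsilon$ of $\hat\lambda$ on $S_i$, the losses of $\lambda'^2/\lambda^*$ and $\hat\lambda^2/\lambda^*$ differ by at most $2\varepsilon(N_i/l+uT/b_*)$. Lemma 2 and Markov's inequality therefore give

$$\mathrm{loss}(\lambda^*,S_i)-\mathrm{loss}(\hat\lambda^2/\lambda^*,S_i)\le(\kappa+o_P(1))N_i.$$

By direct expansion, the left side equals

$$2\{\mathrm{loss}(\lambda^*,S_i)-\mathrm{loss}(\hat\lambda,S_i)\}-\int_0^T\frac{(\hat\lambda-\lambda^*)^2}{\lambda^*}\,dt.$$

Summing over $i$ proves (iii). ∎

### 9.3 Proof of Theorem 3

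(i) By the definition of the ERM,

$$\mathrm{ER}(\hat\lambda)-\inf_{\mathcal G_\beta}\mathrm{ER}\le2\sup_{\lambda\in\mathcal G_\beta}\Big|\frac1n\sum_i\mathrm{loss}(\lambda,S_i)-\mathbb E\,\mathrm{loss}(\lambda,S)\Big|.$$

We bound the expectation of this supremum by blocking, as in Yu (1994).

*Discretization.* Apply Lemma 1 to $\mathcal G_\beta\subset\mathcal G_1$. The net has log-cardinality at most $\mathcal H=CD^2\log(nTBD)$. Passing to it changes each loss by at most $C(N+T)\{(nT)^{-1}+\mathbf 1_{N>N_0}\}$. By the Cauchy–Schwarz inequality, the expected cost is at most $CT/\sqrt{nT}$.

*Localization.* Split $(0,T]$ into the blocks $I_k=(kr,(k+1)r]\cap(0,T]$. There are at most $2T/r$ of them. On $I_k$, evaluate the network after deleting all events up to time $(k-1)r$. Let $Z_{ik}(\lambda)$ be the resulting loss of $S_i$ on $I_k$. It depends only on the events in $I_{k-1}\cup I_k$. It is bounded in absolute value by $C(r+N_{ik})$, where $N_{ik}$ counts the events in $I_k$.

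Nothing is deleted for $k\le1$. For $k\ge2$, put $m=\lceil lr/2\rceil$. By Lemma 9(c), $I_{k-1}$ contains at least $m$ events except with probability $e^{-lr/8}$. In that case the original and modified networks share their last $m$ inputs throughout $I_k$, counting the current input. Also $\mathbb E[N_{ik}\mid\text{past}]\le ur$. By Lemma 3, localization costs at most $CT\{\omega_\beta(m)+e^{-lr/8}\}$.

*Decoupling.* Split the indices $k$ by their residue modulo $3$. Within a residue class, the windows $I_{k-1}\cup I_k$ are separated by $r$. By Lemma 11(b), they can be replaced by independent windows with the same marginals, each changed with probability at most $\varphi(r)$. By the Cauchy–Schwarz inequality, this costs at most $CT\sqrt{\varphi(r)}$.

*Concentration.* The count $N_{ik}$ is dominated by a Poisson variable of mean $ur$, and $r\ge1$. So the centered $Z_{ik}$ have sub-exponential norm at most $Cr$. By Lemma 11(c), the remaining expected maximum is at most

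$$CT\left\{\sqrt{\frac{r\mathcal H}{nT}}+\frac{r\mathcal H}{nT}\right\}.$$

If $r\mathcal H\le nT$, the first term dominates. Otherwise the claim is trivial, because $\mathrm{ER}\le CT$. Adding the four contributions proves (i).

(ii) For a fixed class, let $T\to\infty$ and then $r\to\infty$ in (i). Only the approximation term remains.

Take the deterministic network of Lemma 8 with $\kappa=0$, using a wider clipping interval if needed. The variables $\{\mathrm{loss}(\lambda_\theta,S)-\mathrm{loss}(\lambda^*,S)\}/T$ are bounded in $L^2$. Their limit superior is almost surely at most $\varepsilon/\mathbb E_{\mathbb Q}\tau_1$. By uniform integrability, $\limsup_T\mathrm{ER}(\lambda_\theta)/T\le\varepsilon/\mathbb E_{\mathbb Q}\tau_1$.

Narrowing the clipping to $[l,u]$ can only decrease $\mathrm{kl}(\lambda^*,\lambda_\theta)$. The resulting network belongs to $\mathcal G_1$ for all large $D$ and $B$, and $\varepsilon$ is arbitrary. ∎

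## 10 Supporting Lemmas

The first lemma collects standard facts; see Daley and Vere-Jones (2003, Chapter 7).

**Lemma 9.**

*(a) A non-explosive process with intensity $\lambda$ has density $e^{-\mathrm{loss}(\lambda,S)}$ with respect to the sum of the Lebesgue measures on ordered tuples in $[0,T]$. Hence $\mathbb E\exp\{\mathrm{loss}(\lambda^*,S)-\mathrm{loss}(\lambda,S)\}\le1$. For intensities in $[l,u]$, $\mathrm{ER}(\lambda)$ is the relative entropy between the two laws and equals $\mathbb E\int_0^T\mathrm{kl}(\lambda^*,\lambda)\,dt$.*

*(b) A mixture of laws with intensities in $[l,u]$ has an intensity in $[l,u]$, namely the posterior mean intensity given the past.*

*(c) A process with intensity at most $u$ can be realized inside a Poisson process of rate $u$. A process with intensity at least $l$ can be realized so that it contains a Poisson process of rate $l$. Both statements also hold conditionally on the past.*

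**Lemma 10.** *Let $F_1,\dots,F_m$ be linearly independent real-analytic functions on a connected open set. Then $\det(F_a(x_i))_{a,i\le m}\ne0$ for almost every $(x_1,\dots,x_m)$.*

*Proof.* By linear independence, the vectors $(F_a(x))_{a\le m}$ span $\mathbb R^m$. So the determinant is nonzero somewhere. The zero set of a nonzero analytic function is null. ∎

**Lemma 11.**

*(a) (Cybenko, 1989) On a compact subset of a Euclidean space, affine combinations of the functions $\tanh(a^\top x+b)$ are uniformly dense in the continuous functions.*

*(b) (Berbee, 1979) Let $\xi_1,\dots,\xi_K$ take values in Polish spaces. Suppose the absolute regularity coefficient between $\xi_k$ and $(\xi_1,\dots,\xi_{k-1})$ is at most $\varphi$ for each $k$. Then, on an extended space, there are independent $\xi_k'$ with the same marginals and $\mathbb P(\xi_k'\ne\xi_k)\le\varphi$.*

*(c) (Bernstein's inequality and a union bound) Consider at most $e^{\mathcal H}$ sums, with $\mathcal H\ge1$. Suppose each has at most $K$ independent centered terms of sub-exponential norm at most $r$. Then their expected maximum absolute value is at most an absolute constant times $r(\sqrt{K\mathcal H}+\mathcal H)$.*
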